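# Minimax Limits of Distributional Nearest Neighbors at the Boundary of the Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Under fourth-order smoothness, the two-scale distributional nearest neighbors (DNN) estimator uses negative weights to reach mean-squared error $n^{-8/(d+8)}$ at a fixed interior point. We ask how much of this gain survives when the query ranges over the whole support and the subsampling scales may be combined in any way. For linear combinations, which comprise all weighted nearest neighbors estimators with real weights, we determine the optimal integrated risk when the design density vanishes to any given order at a smooth boundary. If the density is bounded away from zero, the rate is $n^{-3/(d+3)}$, and negative weights do not improve on a single scale. For densities that are smooth on all of $\mathbb R^d$, no weights beat $n^{-1/2-o(1)}$. We then allow arbitrary nonlinear combinations. For densities bounded away from zero, $d\ge3$ and smoothness $1<\beta\le4$, the minimax mean-squared error at the worst query is of exact order $n^{-(\beta+1)/(2\beta+d)}$. This lies strictly between the optimal rate for linear combinations and the classical nonparametric rate.

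## 1 Introduction

Averaging the 1-nearest neighbor estimator over all subsamples of size $s$ produces a weighted nearest neighbors (WNN) estimator (Steele, 2009; Biau et al., 2010). Demirkaya et al. (2022) called it the distributional nearest neighbors (DNN) estimator. They showed that a signed combination of two scales, the TDNN, removes the leading bias and attains the optimal pointwise rate under fourth-order smoothness when $d\ge2$. They also suggested using more scales for smoother functions. Other benefits of negative weights were established by Samworth (2012), Biau and Devroye (2015), and Okuno and Shimodaira (2020).

The theory of Demirkaya et al. (2022) concerns a fixed point around which the design density is smooth and positive. They remark that an integrated bound follows under regularity conditions, although their simulations show much larger errors at random test points than at a fixed one. One might hope that further scales, or a data-driven combination, would close this gap. We therefore ask: *how accurately does the collection of DNN estimators at all scales determine the regression function, when the query may lie anywhere in the support?*

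For $d\ge3$, fourth-order smoothness, and a smooth positive density on a smooth bounded domain, the answer is as follows.

| Class of estimators | Optimal mean-squared error at the worst query |
|---|---|
| Linear combinations of DNN estimators (Theorem 1) | $n^{-2/(d+2)}$ |
| Arbitrary functions of the DNN estimators (Theorem 3) | $n^{-5/(d+8)}$ |
| All estimators (classical) | $n^{-8/(d+8)}$ |

For linear combinations we also find the exact integrated rate, allowing the density to vanish at the boundary.

The boundary lower bounds share one mechanism. When a query moves a distance $t$ inward from the boundary, the expected responses of its neighbors change. To first order, the same change can be produced at every rank by keeping the query on the boundary and perturbing the regression function smoothly. The targets in the two situations nevertheless differ by a multiple of $t$. A nonlinear rule can recover part of this difference from a term of order $t^2$, and the resulting square root gives the new exponent.

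The closest earlier results concern equal weights. For a uniform design on the cube, $k$-NN misses the optimal integrated rate above smoothness $3/2$ (Györfi et al., 2002, Chapter 6), and Ayano (2011) proved that it attains the rate up to $3/2$. Those results leave open whether signed weights can cancel the boundary bias. Such cancellation is possible for kernel estimators when the distance to the boundary is known (Rice, 1984) or estimated from the covariates (Berry and Sauer, 2017), and local polynomials achieve it automatically (Fan and Gijbels, 1996). Cattaneo et al. (2025) proved a two-point lower bound, also using binary responses, for distance-based estimators over supports with merely rectifiable boundaries. Our bounds hold for each fixed smooth design, such as the uniform law on a ball. To our knowledge, the optimal rates over all signed weights and over all functions of the ordered responses are new.

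Section 2 sets up the model. Section 3 treats fixed weights, Section 4 treats nonlinear rules, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Model setting

We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$. The covariate $X\in\mathbb R^d$ has a fixed density $f$, and $\mu(x)=\mathbb E(Y\mid X=x)$. For $\beta>1$, let $\|\mu\|_\beta$ be the Hölder norm on $\mathbb R^d$. It bounds all derivatives of order at most $\lceil\beta\rceil-1$, together with the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones.

Let $\mathcal P_\beta$ be the set of laws with design $f$, $\|\mu\|_\beta\le1$ and $\operatorname{Var}(Y\mid X)\le1$. The integrated and worst-query risks are
$$
R_2(\hat\mu)=\sup_{\mathcal P_\beta}\int\mathbb E\{\hat\mu(x)-\mu(x)\}^2f(x)\,dx,\qquad
R_\infty(\hat\mu)=\sup_{\mathcal P_\beta}\ \sup_{x\in\operatorname{supp}(X)}\mathbb E\{\hat\mu(x)-\mu(x)\}^2 .
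$$

### 2.1 DNN estimators and rank rules

Let $Y_{(1)},\dots,Y_{(n)}$ be the responses ordered by the Euclidean distance of their covariates from $x$. The DNN estimator with scale $s$ is (Steele, 2009)
$$
D_n(s)(x)=\binom ns^{-1}\sum_{i=1}^{n-s+1}\binom{n-i}{s-1}Y_{(i)}. \tag{1}
$$
A *WNN estimator* is $\sum_iw_iY_{(i)}$ with arbitrary deterministic real weights. A *rank rule* is $\Psi(Y_{(1)},\dots,Y_{(n)})$ with $\Psi$ measurable. The weights and $\Psi$ may depend on $n$, $\beta$ and $f$, but they are the same for every query.

The system (1) is triangular and invertible. Hence the WNN estimators are exactly the linear combinations of $D_n(1)(x),\dots,D_n(n)(x)$, and the rank rules are exactly their measurable functions. For example, TDNN with its scale chosen by the sign-change step of Demirkaya et al. (2022) is a rank rule. Their further cross-validation step uses other query points and is not covered.

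## 3 Combinations with fixed weights

### 3.1 Designs with a boundary

The following condition lets the density behave like the $\alpha$th power of the distance to the boundary. The case $\alpha=0$ is a density bounded away from zero on its support.

**Condition 1.** There are $\alpha\ge0$ and $g,\zeta\in C^\infty(\mathbb R^d)$, with $g>0$, such that $\Omega=\{\zeta>0\}$ is bounded, $\nabla\zeta\ne0$ on $\{\zeta=0\}$, and $f=g\zeta^\alpha$ on $\Omega$ and $f=0$ elsewhere.

**Theorem 1.** *Under Condition 1, for every $d\ge1$ and $\beta>1$,*
$$
\inf_{\rm WNN}R_2\asymp n^{-2\beta/(2\beta+d)}+n^{-(3+\alpha)/(3+d+2\alpha)},\qquad
\inf_{\rm WNN}R_\infty\asymp n^{-2/(2+d+\alpha)} .
$$
*The first rate is attained with $N$ DNN scales whenever $4N(d+\alpha)>d(3+\alpha)$. The second is attained with one scale.*

If $\alpha\le1$ or $d\le4$, we may take $N=1$, so negative weights cannot improve either rate. For $\beta=4$, the rate $n^{-8/(d+8)}$ is attainable in integrated risk if and only if $\alpha(d-8)\ge5d$. In particular, it is never attainable when $\alpha=0$ or $d\le8$. This does not contradict the theorems of Demirkaya et al. (2022), which keep the query fixed in the interior.

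### 3.2 Designs that are smooth everywhere

Removing the boundary leaves another obstruction, caused by regions of small density.

**Theorem 2.** *Suppose that $f$ has bounded derivatives of every order on $\mathbb R^d$. For every $\beta>1$ and $\eta>0$ there is $c>0$ such that $\inf_{\rm WNN}R_2\ge cn^{-1/2-\eta}$ for all large $n$.*

Theorem 2 covers Gaussian designs. The harm that tails do to ordinary $k$-NN is well known (Gadat et al., 2016; Zhao and Lai, 2021), and the theorem shows that signed weights do not remove it. The lower bounds in Theorems 1 and 2 already hold with independent standard normal errors.

## 4 Nonlinear combinations

We now allow any rank rule.

**Theorem 3.** *Assume Condition 1 with $\alpha=0$, and let $d\ge3$. For $1<\beta\le4$,*
$$
\inf_{\text{rank rules}}R_\infty\asymp n^{-(\beta+1)/(2\beta+d)} .
$$
*The lower bound holds for every $\beta>1$. For $d=1$ and $d=2$, lower bounds of orders $n^{-2/3}$ and $(n\log n)^{-1/2}$, respectively, hold for every $\beta>1$.*

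Thus nonlinearity improves the exponent in Theorem 1 exactly when $d\ge3$. For no $\beta>1$ does it restore the classical rate $n^{-2\beta/(2\beta+d)}$.

The exponent has a simple informal explanation. At depth $t$ and normal slope $b$, the mean response among the nearest fraction $\rho^d$ of the sample is approximately
$$
\mu(x)+b\,(\gamma_0\rho+\gamma_1t+\gamma_2t^2/\rho+\cdots),
$$
with nonzero constants $\gamma_0,\gamma_1,\gamma_2$. Extrapolation in the scale recovers $\mu(x)+\gamma_1bt$ instead of $\mu(x)$. At $\rho\asymp h=n^{-1/(2\beta+d)}$, the coefficient of $1/\rho$ reveals $bt^2$ to within $h^{\beta+1}$. It therefore reveals $bt$ to within $h^{(\beta+1)/2}$. The main work in the upper bound is to show that curvature, the density gradient and higher derivatives of $\mu$ cause no larger ambiguity.

The lower bound also limits inference.

**Corollary 1.** *Assume Condition 1 with $\alpha=0$, and let $d\ge3$ and $\beta>1$. Suppose that an interval computed from the ordered responses, possibly with randomization, has coverage at least $0.95$ for all queries and all laws in $\mathcal P_\beta$. Then its largest expected length is at least $cn^{-(\beta+1)/(4\beta+2d)}$.*

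Jackknife and bootstrap intervals for TDNN with given scales are computed in this way. The lower bounds of this section also apply to rules that depend on $x$, provided the design is known only up to translation. To see this, translate one of the two models in the proof so that the queries coincide.

## 5 Discussion

Near a boundary, the ordered responses determine the regression function less accurately than they do at an interior point. No combination of subsampling scales can recover the difference.

Several questions remain open. We have not determined the worst-query rate of rank rules for $\beta>4$, the logarithmic factor for $d=2$, or the integrated risk of nonlinear rank rules. The lower bound in Theorem 3 uses binary responses, and we do not claim it for errors independent of $X$. The rule attaining the upper bound is a minimum-distance fit that uses the design, so a practical version would be of interest.

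---

# Supplementary Material

Section A proves the main results, using four lemmas established in Section B. Constants may depend on $d$, $\beta$ and $f$. Throughout, $n$ is large and "smooth" means $C^\infty$.

Put $F_x(r)=\mathbb P(\|X-x\|\le r)$ and $U_i=F_x(\|X_i-x\|)$. The $U_i$ are i.i.d. uniform and almost surely have the same order as the distances. Define the *profile* of $\mu$ at $x$ by
$$
m_\mu(x,u)=\mathbb E\{\mu(X_1)\mid U_1=u\}.
$$
For a function $H(x,y)$, we write $m_H(x,u)$ for the profile of $H(x,\cdot)$ at $x$. A WNN estimator satisfies
$$
\mathbb E\hat\mu(x)=\int_0^1W(u)m_\mu(x,u)\,du,\qquad \|W\|_2^2\le n\sum_iw_i^2, \tag{A.1}
$$
where $W(u)=n\sum_iw_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$. The bound follows from Jensen's inequality.

Under Condition 1, write $\bar d=d+\alpha$, and let $\nu(z)$ be the inward unit normal at $z\in\partial\Omega$. A ball of radius $r\le\operatorname{diam}\Omega$ centered in $\bar\Omega$ contains a ball of radius $cr$ at depth at least $cr$. Hence $F_x(r)\ge cr^{\bar d}$, and
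$$
|m_\mu(x,u)-\mu(x)|\le C\|\nabla\mu\|_\infty u^{1/\bar d}. \tag{A.2}
$$

## A Proofs of main results

### A.1 Proof of Theorem 1

**Lower bounds.** Since $f$ is bounded away from zero on a cube, every estimator has $R_2\ge cn^{-2\beta/(2\beta+d)}$ (Stone, 1982). For the other term, we construct an average of biases near the boundary that no choice of weights can make small.

Fix a WNN estimator and put $\epsilon^2=R_2(\hat\mu)$. Taking $\mu=0$ and standard normal errors gives $\|W\|_2\le\sqrt n\,\epsilon$. For $H\in C_c^\infty(\mathbb R^{2d})$, let
$$
b_H(x)=\int W(u)m_H(x,u)\,du-H(x,x).
$$
Fourier inversion in $x$ gives $H(x,y)=\int e^{i\omega\cdot x}H_\omega(y)\,d\omega$ with $\int\|H_\omega\|_\beta\,d\omega<\infty$. The bias is linear in the regression function, so Minkowski's inequality yields
$$
\|b_H\|_{L^2(f)}\le C_H\epsilon. \tag{A.3}
$$

Take $H_1,H_2,\kappa$ from Lemma 2 and an integer $q>\bar d/2$. Choose polynomials $v_0,v_1$ such that $\int_{1/2}^1v_i(\tau)\tau^j\,d\tau=\mathbf 1\{i=j\}$ for $0\le j\le q$. For small $\ell$, put $x_\tau=z+\ell\tau\nu(z)$ and define
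$$
J(z)=\int_{1/2}^1\{v_0(\tau)b_{H_2}(x_\tau)-\ell^{-1}v_1(\tau)b_{H_1}(x_\tau)\}\,d\tau .
$$
Then $J(z)=\kappa+\int W(u)\mathcal E(z,u)\,du$, where
$$
\mathcal E(z,u)=\int_{1/2}^1\{v_0(\tau)m_{H_2}(x_\tau,u)-\ell^{-1}v_1(\tau)m_{H_1}(x_\tau,u)\}\,d\tau .
$$

Write $u=\rho^{\bar d}$, and take $\rho_0,\theta_0$ from Lemma 1. For $\rho\le\ell/\theta_0$, (A.2) gives $|\mathcal E|\le C$. For $\rho\ge\rho_0$, we have $\mathcal E=0$. In between, Taylor expansion in the last argument of $G_H$ in Lemma 1 gives
$$
\mathcal E(z,u)=m_{H_2}(z,u)-\partial_tm_{H_1}(z+t\nu,u)\big|_{t=0}+O\{(\ell/\rho)^q\}.
$$
The first two terms cancel by Lemma 2. Thus $\int\mathcal E^2\,du\le C\ell^{\bar d}$, and
$$
|J(z)-\kappa|\le C\sqrt n\,\epsilon\,\ell^{\bar d/2}.
$$

On the other hand, $f(x_\tau)\ge c\ell^\alpha$, so (A.3) gives $\int_{\partial\Omega}J^2\le C\epsilon^2\ell^{-3-\alpha}$. Consequently,
$$
\kappa\le C\epsilon\{\ell^{-(3+\alpha)/2}+\sqrt n\,\ell^{\bar d/2}\}.
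$$
The choice $\ell=n^{-1/(3+\alpha+\bar d)}$ proves the bound for $R_2$.

If instead $\epsilon^2=R_\infty(\hat\mu)$, then $|b_H|\le C_H\epsilon$ pointwise, so $|J|\le C\epsilon/\ell$. The choice $\ell=n^{-1/(2+\bar d)}$ proves the bound for $R_\infty$.

**Upper bounds.** Let $U^{(s)}$ be the minimum of $s$ independent uniforms. Then $\mathbb ED_n(s)(x)=\mathbb E\,m_\mu(x,U^{(s)})$, and $\mathbb E(U^{(s)})^p\sim\Gamma(1+p)s^{-p}$. Define $\hat\mu=\sum_{j=1}^Na_jD_n(js)$ by
$$
\sum_{j=1}^Na_j\,\mathbb E(U^{(js)})^{2l/d}=\mathbf 1\{l=0\},\qquad 0\le l<N.
$$
After its rows are rescaled, this system converges to a nonsingular Vandermonde system. Hence the $a_j$ are bounded for large $s$. The variance of a U-statistic of order $s$ is at most $s/n$ times that of its kernel (Hoeffding, 1948), so $\operatorname{Var}\hat\mu(x)\le Cs/n$.

Put $\ell=s^{-1/\bar d}$. By (A.2), the bias is at most $C\ell$ everywhere. Taking $N=1$ and $s\asymp n^{\bar d/(2+\bar d)}$ gives the rate for $R_\infty$.

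For $R_2$, let $t=\operatorname{dist}(x,\partial\Omega)$ and $v=(u/t^{\bar d})^{1/d}$. We claim that there are $|c_l(x)|\le Ct$ such that
$$
\Big|m_\mu(x,u)-\mu(x)-\sum_{l=1}^{N-1}c_l(x)v^{2l}\Big|\le C(t^\beta v^\beta+tv^{2N}). \tag{A.4}
$$
On $\|y\|\le1/2$, the function $t^{-\alpha}f(x+ty)$ is bounded below and has bounded derivatives, uniformly in $x$. Also,
$$
\mu(x+ty)=\mu(x)+tP(y)+O(t^\beta\|y\|^\beta),
$$
where $P$ is a polynomial with bounded coefficients and $P(0)=0$. Spherical averages of smooth functions are even in the radius. Thus $v$ is an odd smooth function of $\|y\|$ with derivative bounded below, and the profile of $P$ is an even smooth function of $v$. This proves (A.4) for $v$ below a fixed constant. For larger $v$, it follows from (A.2).

The weights annihilate the sum in (A.4). The bias is therefore at most
$$
C\{t^\beta(\ell/t)^{\beta\bar d/d}+t(\ell/t)^{2N\bar d/d}\}.
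$$
Points within distance $t$ of the boundary have probability $O(t^{1+\alpha})$. We use the bound $C\ell$ for $t\le\ell$ and sum over dyadic ranges of $t\ge\ell$. Since $4N\bar d/d>3+\alpha$, the integrated squared bias is at most
$$
C\{s^{-2\beta/d}+\ell^{2\beta+1+\alpha}\log(1/\ell)+\ell^{3+\alpha}\}\le Cs^{-\gamma},\qquad
\gamma=\min\{2\beta/d,\,(3+\alpha)/\bar d\}.
$$
Choosing $s\asymp n^{1/(1+\gamma)}$ finishes the proof. ∎

### A.2 Proof of Theorem 2

If $\sum w_i^2\ge n^{-1/2}/4$, the variance gives the result. Otherwise $\|W\|_2\le n^{1/4}/2$ by (A.1).

Fix an integer $q>\max(d,\beta/\eta)$ and put $\delta=n^{-1/(2q)}$. The continuous function $x\mapsto F_x(4\delta)$ exceeds $c\delta^d>\delta^q$ somewhere and tends to zero at infinity. Hence $F_{x_0}(4\delta)=\delta^q=n^{-1/2}$ for some $x_0$.

Approximate $f$ by its Taylor polynomial of degree $q-1$ at $x_0$. Equivalence of norms on polynomials gives
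$$
F_{x_0}(4\delta)\le CF_{x_0}(\delta)+C\delta^{q+d},
$$
so $F_{x_0}(\delta)\ge cn^{-1/2}$.

Take $\mu$ with $\|\mu\|_\beta\le1$ and $0\le\mu\le c\delta^\beta$, equal to $c\delta^\beta$ on $B(x_0,\delta)$ and zero outside $B(x_0,2\delta)$. For $x\in B(x_0,\delta)$, its profile vanishes when $u>n^{-1/2}$. By (A.1) and the Cauchy–Schwarz inequality, $|\mathbb E\hat\mu(x)|\le\mu(x)/2$. Therefore $R_2\ge c\delta^{2\beta}n^{-1/2}\ge cn^{-1/2-\eta}$. ∎

### A.3 Proof of the lower bounds in Theorem 3 and of Corollary 1

We construct two models in which the ordered responses have nearly the same law. Fix $z\in\partial\Omega$ and put $x=z+t\nu(z)$. With $H_1,H_2$ from Lemma 2, define
$$
\Delta(\rho)=m_{H_1}(x,\rho^d)-m_{H_1}(z,\rho^d)-t\,m_{H_2}(z,\rho^d).
$$
This vanishes for $\rho\ge\rho_0/2$ and is $O(t)$ for $\rho\le t/\theta_0$. For $t/\theta_0\le\rho\le\rho_0$, Lemmas 1 and 2 show that it equals $t^2/\rho$ times a smooth function of $(\rho,t/\rho)$. Hence
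$$
|\Delta(\rho)|\le\frac{Ct^2}{t+\rho}\ \ \text{for all }\rho,\qquad
|\Delta^{(j)}(\rho)|\le C_jt^2\rho^{-1-j}\ \ \text{for }\rho\ge t/\theta_0. \tag{A.5}
$$

For $d\ge3$, take $h=n^{-1/(2\beta+d)}$ and $t=h^{(\beta+1)/2}=o(h)$. Let $\chi_0$ be a smooth cutoff equal to zero on $[0,1/2]$ and one on $[1,\infty)$. Put $\rho(y)=F_z(\|y-z\|)^{1/d}$ and
$$
p(y)=\Delta(\rho(y))\,\chi_0(\rho(y)/h).
$$
By Lemma 1 and (A.5), the derivatives of $p$ of order $j$ are $O(t^2h^{-1-j})=O(h^{\beta-j})$. Thus $\|p\|_\beta\le C$. For small $c_0>0$, both
$$
\mu_1=c_0H_1(x,\cdot),\qquad \mu_2=c_0\{H_1(z,\cdot)+tH_2(z,\cdot)+p\}
$$
have Hölder norm at most $1/2$.

The first model has regression function $\mu_1$ and query $x$. The second has regression function $\mu_2$ and query $z$. In both, let $Y\in\{-1,1\}$. The targets are $\mu_1(x)=0$ and $\mu_2(z)=-c_0\kappa t$, and the profiles differ by $c_0\Delta(\rho)\{1-\chi_0(\rho/h)\}$.

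Because $Y$ is binary, the profile determines the law of $(U_i,Y_i)$. The ordered responses are a function of these pairs. Their Kullback–Leibler divergence is therefore at most
$$
Cc_0^2n\int_0^h\frac{t^4\rho^{d-1}}{(t+\rho)^2}\,d\rho\le Cc_0^2nt^4h^{d-2}=Cc_0^2 .
$$
For small $c_0$, Pinsker's inequality makes the total variation distance at most $1/2$. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) then gives $R_\infty\ge ct^2$.

An interval as in Corollary 1 contains both targets with probability at least $0.4$ under the first model. Its expected length is therefore at least $ct$.

For $d\le2$, take $p=0$ and extend the integral to $\rho_0$. The divergence is $O(c_0^2nt^3)$ for $d=1$ and $O\{c_0^2nt^4\log(1/t)\}$ for $d=2$. Choose $t=n^{-1/3}$ and $t=(n\log n)^{-1/4}$, respectively. ∎

### A.4 Proof of the upper bound in Theorem 3

We fit finitely many $k$-NN averages by minimum distance and bound the error through a modulus of continuity, in the spirit of Donoho and Liu (1991). Put
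$$
h=n^{-1/(2\beta+d)},\quad \epsilon=h^{(\beta+1)/2},\quad \eta=\frac{\beta-1}{6d},\quad h_1=h^{1+\eta},\quad h_2=h^{1+6\eta}.
$$
Then $(nh_2^d)^{-1/2}=\epsilon$. Fix an integer $J\ge\max(5,\beta/\eta)$ and a set $S$ of $J+4$ points in $[1/2,1]$.

**The rule.** Let $M_{x,\mu}(\rho)=\mathbb E\{\mu(X_1)\mid U_1\le\rho^d\}$. Let $\hat M(\rho)$ be the average of the first $k=\lceil n\rho^d\rceil$ ordered responses. The sum $\sum_{i\le k}\mu(X_{(i)})$ differs from $\sum_i\mu(X_i)\mathbf 1\{U_i\le\rho^d\}$ by at most $|k-\#\{i:U_i\le\rho^d\}|$. It follows that
$$
\mathbb E\{\hat M(\rho)-M_{x,\mu}(\rho)\}^2\le C/(n\rho^d).
$$

Define the discrepancy of a candidate pair $(x',\mu')$, with $x'\in\bar\Omega$ and $\|\mu'\|_\beta\le1$, as
$$
\max_{w\in\{h,h_1,h_2\}}\ \max_{\rho\in wS}\ (nw^d)^{1/2}\,|\hat M(\rho)-M_{x',\mu'}(\rho)| .
$$
Fix a countable list of candidates whose vectors of fitted values are dense among all such vectors. Select the first candidate whose discrepancy is within one of the infimum, and output $\mu'(x')$. This is a rank rule.

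Let $\Lambda$ be one plus the discrepancy of the true pair, so that $\mathbb E\Lambda^2\le C$. For each of the three values of $w$,
$$
|M_{x,\mu}-M_{x',\mu'}|\le2\delta\ \text{ on }wS,\qquad\text{where }\ \delta=\Lambda(nw^d)^{-1/2}\in[h^\beta,\Lambda\epsilon]. \tag{A.6}
$$
It suffices to deduce that $|\mu(x)-\mu'(x')|\le C\Lambda\epsilon$.

**Reduction to Lemma 4.** Let $t,t'$ be the normalized depths from Lemma 3. By symmetry, assume $t\le t'$. If $t\ge h_2$, both pairs have the interior expansion (B.4) on $h_2S$. Two points of that set eliminate the coefficient of $\rho^2$, and (A.6) gives the claim.

Suppose now that $t<h_2$. There are two cases.

- If $t'<h_1$, take $w=h$. Both pairs have the boundary expansion (B.5) on $wS$.
- If $t'\ge h_1$, take $w=h_1$. The second pair has expansion (B.4), which is (B.5) with $t'=b'=c'=0$ and $G'=0$. We replace its parameters by these values.

In either case, $T=\max(t,t')$ now satisfies $T/w\le h^\eta$.

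Let $\Delta_j$ be the coefficient of $\rho^j$ in $Q-Q'$, with $Q,Q'$ as in (B.5). Expanding in $t/\rho$ and $t'/\rho$ gives, on $wS$,
$$
M_{x,\mu}(\rho)-M_{x',\mu'}(\rho)=\sum_{j=-J}^3q_j\rho^j+O(h^\beta),\qquad q_j=\Delta_j+O(T^{3-j})\ \ (j\le2).
$$
Inverting a fixed Vandermonde matrix and using (A.6), we obtain
$$
|\Delta_j|\le C(\delta w^{-j}+T^{3-j}),\qquad -5\le j\le2 .
$$

**Conclusion.** Lemma 4(i) gives
$$
|\mu(x)-\mu'(x')|\le C\{\delta+T^2+\min(|b|,|b'|)^{1/2}(\delta w)^{1/2}\}\le C(\Lambda\epsilon+T^2), \tag{A.7}
$$
because either $w=h$ and $\delta w=\Lambda\epsilon^2$, or $b'=0$. This settles the case $T=0$. It also settles the case where $d=3$ and $\min(t,t')>T/2$, since then $T^2\le4h_2^2\le4\epsilon$.

In all other cases Lemma 4(ii) applies and gives the second bound $C\{\delta(w/T)^5+T^3\}$. We have $T^3\le h^3\le\epsilon$, and
$$
\min\{T^2,\delta(w/T)^5\}\le(\delta w^5)^{2/7}\le\Lambda h^{(2\beta+10-\eta d)/7}\le\Lambda\epsilon .
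$$
The last inequality holds because $2\eta d\le1\le13-3\beta$. Together with (A.7), this proves $R_\infty\le C\epsilon^2$. ∎

## B Key lemmas and their proofs

For a chi variable with $k>0$ degrees of freedom, $\mathbb E\chi_k\,\mathbb E\chi_{k+1}=k$. Jensen's inequality therefore gives
$$
k^2/(k+1)\le(\mathbb E\chi_k)^2\le k. \tag{B.1}
$$

### B.1 Lemma 1 and its proof

Near the boundary, profiles are smooth functions of the scale and the relative depth.

**Lemma 1.** *Assume Condition 1. There are $\rho_0,\theta_0>0$ with the following property. Let $H$ be smooth, let $x=z+t\nu(z)$ with $z\in\partial\Omega$, and suppose that $0<\rho\le\rho_0$ and $0\le t\le\theta_0\rho$. Then the solution of $F_x(r)=\rho^{\bar d}$ is $r=\rho R(z,\rho,t/\rho)$, and*
$$
m_H(x,\rho^{\bar d})=H(x,x)+\rho\,G_H(z,\rho,t/\rho).
$$
*Here $R>0$ and $G_H$ are smooth on $\partial\Omega\times[-\rho_0,\rho_0]\times[-\theta_0,\theta_0]$. The mean of $H(x,X)$ given $\|X-x\|\le r$ has a representation of the same form.*

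*Proof.* Put $t=\tau r$. Since $\zeta(z)=0$, we can write $\zeta(x+ry)=r\tilde\zeta(z,r,\tau,y)$ with $\tilde\zeta$ smooth, also for $r\le0$. At $r=0$,
$$
\tilde\zeta=\|\nabla\zeta(z)\|(\tau+y\cdot\nu).
$$
For small $|r|$ and $|\tau|$, the zero set of $\tilde\zeta$ in $y$ is thus a smooth hypersurface transversal to the unit sphere.

Consider the integral of $\tilde\zeta^\alpha\mathbf 1\{\tilde\zeta>0\}$ times a smooth function, over the unit ball or the unit sphere. Use a partition of unity. Near the zero set, take $\tilde\zeta$ as a coordinate, together with $\|y\|^2$ where that set meets the sphere. The parameters then occur only in the smooth factor, so the integral is smooth in $(z,r,\tau)$.

Hence $F_x(r)=r^{\bar d}A(z,r,\tau)$ with $A$ smooth and positive. Likewise, each of the two conditional means of $H(x,X)-H(x,x)$ is $r$ times a smooth function. The map
$$
(r,\tau)\mapsto(\rho,t/\rho)=(rA^{1/\bar d},\,\tau A^{-1/\bar d})
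$$
has an invertible Jacobian at the origin. The inverse function theorem and the compactness of $\partial\Omega$ finish the proof. ∎

### B.2 Lemma 2 and its proof

The next lemma shows that moving the query inward can be imitated, to first order, by changing the regression function.

**Lemma 2.** *Assume Condition 1. There are $\kappa>0$ and $H_1,H_2\in C_c^\infty(\mathbb R^{2d})$ such that $H_1(x,x)=0$ and $H_2(x,x)=-\kappa$ for $x$ near $\partial\Omega$. Both profiles vanish for $u\ge(\rho_0/2)^{\bar d}$, and*
$$
\partial_tm_{H_1}(z+t\nu(z),u)\big|_{t=0}=m_{H_2}(z,u)\qquad(z\in\partial\Omega,\ 0<u<1).
$$

*Proof.* Extend $\nu$ to a smooth compactly supported vector field, and put $H_0(x,y)=(y-x)\cdot\nu(x)$. Let $\chi$ be an even smooth cutoff that equals one near zero and is supported in $(-r_0,r_0)$. Here $r_0$ is small, and in particular $\sup_xF_x(r_0)\le(\rho_0/2)^{\bar d}$. Set $H_1=\chi(\|y-x\|)H_0$, so that $G_{H_1}=\chi(\rho R)G_{H_0}$.

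The derivative in the statement is $\partial_\theta G_{H_1}(z,\rho,0)$, where $\theta$ is the last argument. Regard it as a function $p_z(r)$ of $r=\rho R(z,\rho,0)$. In the same way, write $e_z(r)=\rho G_{H_0}(z,\rho,0)$. Both functions are smooth for small $r$ of either sign, and $p_z$ is supported in $(-r_0,r_0)$.

We first compute $p_z(0)$. At $\rho=0$, the integrals in Lemma 1 are those of the weight $y_1^\alpha\mathbf 1\{y_1>0\}$, with query $(t,0,\dots,0)$. Let $F$ and $N$ be the weighted integrals of $1$ and $y_1$ over the ball of radius $r$ about the query. Let $\xi$ be the first coordinate of a point drawn from the weighted unit hemisphere. At $t=0$,
$$
\partial_rF=\bar dF/r,\quad \partial_tF=\partial_rF\,\mathbb E\xi,\quad \partial_rN=r\,\partial_rF\,\mathbb E\xi,\quad \partial_tN=r\,\partial_rF\,\mathbb E\xi^2 .
$$
Thus the derivative of $N$ in $t$ at fixed $u=F$ is $\bar du\operatorname{Var}\xi$. The profile of $y_1-t$ is $\partial_uN-t$, so
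$$
p_z(0)=-\kappa,\qquad \kappa=1-\bar d\operatorname{Var}\xi .
$$
Also $e_z'(0)=\mathbb E\xi>0$.

To see that $\kappa>0$, let $Z$ have density proportional to $y_1^\alpha\mathbf 1\{y_1>0\}e^{-\|y\|^2/2}$. Then $Z_1=\|Z\|\xi$ with independent factors, $\mathbb E\|Z\|^2=\bar d$, and $Z_1\sim\chi_{1+\alpha}$. Conditioning on $\|Z\|$ and using (B.1) give $\bar d\operatorname{Var}\xi\le\operatorname{Var}Z_1<1$.

Finally, define
$$
b_z(r)=\frac{p_z(r)-p_z(-r)}{e_z(r)-e_z(-r)},\qquad a_z=p_z-b_ze_z .
$$
Both are smooth and even in $r$, and hence are smooth functions of $(z,r^2)$ (Whitney, 1943). For $x$ near the boundary, with nearest boundary point $z$, put
$$
H_2(x,y)=a_z(\|y-x\|)+b_z(\|y-x\|)H_0(x,y),
$$
and extend it by a cutoff in $x$. Its profile at $z$ is $a_z+b_ze_z=p_z$, and $H_2(x,x)=a_z(0)=-\kappa$. ∎

### B.3 Lemma 3 and its proof

From now on, $\alpha=0$ and $d\ge3$. We first introduce the functions that describe a flat boundary. Let $e$ be the mean absolute first coordinate of a uniform point on the unit sphere, and put
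$$
L(\tau)=de\int_0^\tau(1-s^2)^{(d-1)/2}\,ds .
$$
Normalize Lebesgue measure so that half of the unit ball has mass one. For $0\le t<r$, the integrals of $1$ and $y_1$ over the cap $\{\|y\|\le r,\ y_1>-t\}$ are
$$
I_0=r^d\{1+L(t/r)\},\qquad I_1=\frac{de}{d+1}(r^2-t^2)^{(d+1)/2}.
$$
Let $r_t(\rho)$ solve $I_0=\rho^d$. At this radius, define
$$
\phi_t=I_1/I_0,\qquad \psi_t=\partial_rI_1/\partial_rI_0,\qquad \omega_t=\phi_t\psi_t .
$$
Each of $r_t,\phi_t,\psi_t$ is $\rho$ times a function of $t/\rho$ that is analytic at zero. Write $\phi_t=\sum_{k\ge0}\gamma_kt^k\rho^{1-k}$.

With $u=\rho^d$, we have $\psi_t=\partial_u(u\phi_t)$. Homogeneity and the identity $\partial_rI_1=r\,\partial_tI_0$ therefore give
$$
\psi_t=\{(d+1)\phi_t-t\,\partial_t\phi_t\}/d,\qquad \partial_tr_t^2=-2\psi_t. \tag{B.2}
$$
The variable $\tau=t/r_t$ satisfies $\tau=(t/\rho)\{1+L(\tau)\}^{1/d}$. Lagrange inversion for $\tau^{-2}$, combined with (B.2), shows that for $k=2,3$,
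$$
\gamma_k=\frac{d(k+1)}{(k-1)(d+1-k)}\,[\tau^{k+1}]\{1+L(\tau)\}^{(k-1)/d},
$$
where $[\tau^j]$ extracts a Taylor coefficient. Since $L(\tau)=de\{\tau-(d-1)\tau^3/6+O(\tau^5)\}$, we obtain
$$
\gamma_0=\frac{de}{d+1},\qquad \gamma_2=\frac{de}2\{(2d-1)e^2-1\},\qquad \gamma_3=\frac{d(d-1)e^2}3\{2-(3d-2)e^2\}. \tag{B.3}
$$
All three are positive. Indeed, $e=\sqrt{2/\pi}/\mathbb E\chi_d$, so (B.1) gives $(2d-1)e^2\ge10/(3\pi)>1$ and $(3d-2)e^2\le25/(4\pi)<2$.

Let $V_d$ be the volume of the unit ball. Define the *normalized depth* of $x$ as $t=\{f(x)V_d/2\}^{1/d}\operatorname{dist}(x,\partial\Omega)$, with $f$ extended continuously to $\bar\Omega$.

**Lemma 3.** *Let $1<\beta\le4$ and $\|\mu\|_\beta\le1$. After decreasing $\rho_0$ and $\theta_0$, the following hold uniformly for $\rho\le\rho_0$. If $\rho\le t$, then*
$$
M_{x,\mu}(\rho)=\mu(x)+a_0\rho^2+O(\rho^\beta). \tag{B.4}
$$
*If $t\le\theta_0\rho$, then*
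$$
M_{x,\mu}(\rho)=Q(\rho)+\rho^3G(t/\rho)+O(\rho^\beta),\qquad Q=\mu(x)+b\phi_t+ar_t^2+c\,\omega_t . \tag{B.5}
$$
*The coefficients and the function $G$ do not depend on $\rho$. They satisfy $|a_0|,|a|,|b|\le K$ and $|c|\le K|b|$ for a constant $K$, and each derivative of $G$ is uniformly bounded.*

*Proof.* Replacing $\mu$ by its Taylor polynomial at $x$ costs $O(\rho^\beta)$. When $\rho\le t$, the ball of probability $\rho^d$ lies in $\bar\Omega$. Terms of odd degree then integrate to zero, which gives (B.4).

For (B.5), move $x$ to the origin and take the first axis along the inward normal at the nearest boundary point. Dilate so that the density at the origin is $2/V_d$. The boundary becomes $y_1=-t+\varphi(y')$, where $\varphi$ is a quadratic form plus $O(\|y'\|^3)$.

The linear part of the density contributes a multiple of $I_1$ to the mass of the ball. So does the quadratic part of $\varphi$, when integrated over the disc $\|y'\|^2\le r^2-t^2$. Thus
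$$
F_x(r)=I_0+b_0I_1+O(r^{d+2})
$$
with $b_0$ bounded.

Next integrate $(\mu-\mu(x))f$. Its linear part contributes a multiple of $I_1$, with a curvature correction proportional to $tI_1$. Its mixed quadratic terms vanish by symmetry. The divergence theorem, applied to $\partial_i\{y_i(r^2-\|y\|^2)\}$ for $1\le i\le d$, shows that the cap integral of each $y_i^2$ is a fixed linear combination of $r^2I_0$ and $tI_1$. Hence
$$
\int_{B(x,r)}(\mu-\mu(x))f=bI_1+ar^2I_0+O(r^{d+3}),
$$
where the multiples of $tI_1$ have been absorbed into $b$.

The equation $F_x(r)=\rho^d$ gives $r=r_t-b_0I_1/\partial_rI_0+O(\rho^3)$. Substituting and dividing by $\rho^d$ yields $Q+O(\rho^3)$ with $c=-bb_0$.

By Lemma 1, this remainder is smooth in the scale and the relative depth, uniformly in the boundary point and the Taylor coefficients. Since it is $O(\rho^3)$, it has the form $\rho^3G(t/\rho)+O(\rho^4)$. ∎

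### B.4 Lemma 4 and its proof

The last lemma measures how well finitely many Laurent coefficients of $Q$ determine the target.

**Lemma 4.** *Let $Q=m+b\phi_t+ar_t^2+c\,\omega_t$ with $|a|,|b|\le K$ and $|c|\le K|b|$. Let $Q'$ be of the same form with primed parameters. Write $Q-Q'=\sum_{j\le2}\Delta_j\rho^j$ and $T=\max(t,t')$. There are $C,T_0>0$, depending only on $d$ and $K$, such that the following hold for $T\le T_0$.*

*(i) We have*
$$
|m-m'|\le C\{|\Delta_0|+T|\Delta_1|+T^2+\min(|b|,|b'|)^{1/2}|\Delta_{-1}|^{1/2}\}.
$$

*(ii) If $T>0$, and either $d\ge4$ or $\min(t,t')\le T/2$, then*
$$
|m-m'|\le C\Big(\max_{-5\le j\le2}T^j|\Delta_j|+T^3\Big).
$$

*Proof of (i).* The case $T=0$ is immediate. Assume $T>0$ and, by symmetry, $|b'|\le|b|$. We have
$$
\begin{aligned}
\Delta_1&=\gamma_0(b-b')+O(T),\\
\Delta_0&=m-m'+\gamma_1\{(b-b')t+b'(t-t')\}+O(T^2),\\
\Delta_{-1}&=\gamma_2\{(b-b')t^2+b'(t^2-t'^2)\}+O(T^3).
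\end{aligned}
$$
Put $R=T|\Delta_1|+T^2$. The first line gives $T|b-b'|\le CR$. The third then gives $|b'(t-t')|\le C(R+|\Delta_{-1}|/T)$. Since also $|b'(t-t')|\le|b'|T$, we obtain
$$
|b'(t-t')|\le C(R+|b'\Delta_{-1}|^{1/2}).
$$
The second line now proves (i).

*Proof of (ii).* For a Laurent series $q=\sum q_j\rho^j$, put $\|q\|=\max_{-5\le j\le2}|q_j|$. Independence below refers to these eight coefficients. Assume $t'=T$, and put $\tau=t/T$ and $\varepsilon=1-\tau$.

With $s_v=\tau+\varepsilon v$, define the functionals
$$
\pi_0p=p(1),\qquad \pi_1p=\int_0^1p'(s_v)\,dv,\qquad \pi_2p=\int_0^1v(1-v)p''(s_v)\,dv .
$$
Let $\pi_i\phi$ denote their coefficientwise action on $s\mapsto\phi_s$.

**Step 1: the series $1,\ \pi_0\phi,\ \pi_1\phi,\ \pi_2\phi,\ r_1^2$ are independent, uniformly in $\tau\in[0,1]$.**

Only $r_1^2$ has a $\rho^2$ term. The coefficient of $\rho^{1-k}$ in $\pi_i\phi$ is $\gamma_k\pi_i(s^k)$. The matrix with entries $\pi_i(s^k)$, for $i=0,1,2$ and $k=0,2,3$, has determinant $(1+4\tau+\tau^2)/6$. The claim follows from (B.3) and compactness.

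**Step 2: for $d\ge4$, the series $1,\ \phi_t,\ \partial_t\phi_t,\ r_t^2,\ \omega_t$ at $t=1$ are independent.**

By (B.2), we may replace $\partial_t\phi_t$ by $\psi_t$. Suppose that
$$
c_0+c_1\phi_1+c_2\psi_1+c_3r_1^2+c_4\phi_1\psi_1=O(\rho^{-6}).
$$
In terms of $v=1/r_1$ and $L=L(v)$,
$$
\phi_1=\frac{(1-v^2)L'}{(d+1)v(1+L)},\qquad \psi_1=\frac{L'}{v(d+dL-vL')}.
$$
Multiply the relation by $v^2(1+L)(d+dL-vL')$, take the odd part in $v$, and divide by $vL'$. Since $L$ is odd, the term with $c_4$ disappears, leaving
$$
(c_0v^2+c_3)\Big(\frac{2dL}{vL'}-1\Big)+\frac{c_1d}{d+1}(1-v^2)+c_2=O(v^8).
$$
The function $y=L/L'=\sum_kS_kv^{2k+1}$ satisfies $(1-v^2)(y'-1)=(d-1)vy$. Hence
$$
S_1=\frac{d-1}3,\qquad \frac{S_2}{S_1}=\frac{d+2}5,\qquad \frac{S_3}{S_2}=\frac{d+4}7 .
$$
The coefficients of $v^4$ and $v^6$ give $c_0S_1+c_3S_2=0$ and $c_0S_2+c_3S_3=0$. The two ratios above differ when $d\ge4$, so $c_0=c_3=0$. It follows that $c_1=c_2=0$, and then $c_4=0$.

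**Step 3: conclusion.**

Let $\tilde\Delta(\rho)=(Q-Q')(T\rho)$, so that $\|\tilde\Delta\|$ is the maximum in (ii). Integrating (B.2) gives
$$
r_\tau^2-r_1^2=\frac2d\Big\{(d+2)\int_\tau^1\phi_s\,ds-\phi_1+\tau\phi_\tau\Big\}.
$$
Moreover,
$$
\phi_\tau=\pi_0\phi-\varepsilon\pi_1\phi,\qquad
\int_\tau^1\phi_s\,ds=\varepsilon\pi_0\phi-\tfrac12\varepsilon^2\pi_1\phi-\tfrac12\varepsilon^3\pi_2\phi .
$$
By homogeneity, we therefore have
$$
\tilde\Delta=m-m'+\sum_{i=0}^2y_i\pi_i\phi+y_3r_1^2+T^2(c\,\omega_\tau-c'\omega_1),
$$
where $y_3=(a-a')T^2$ and
$$
y_0=(b-b')T+O(\varepsilon T^2),\qquad y_1=-\varepsilon bT+O(\varepsilon T^2),\qquad y_2=O(\varepsilon^3T^2).
$$

Put $Y=|m-m'|+\sum_{i=0}^3|y_i|$. Choose $K_1$ so that $|b|>K_1T$ implies $|y_1|\ge\varepsilon T^2$. Let $\varepsilon_0\le1/2$ be a small constant.

Suppose first that $\varepsilon\ge\varepsilon_0$ or $|b|\le K_1T$. Then $T(|b|+|b'|)\le C(Y+T^2)$, with $C$ depending on $\varepsilon_0$. Because $|c|\le K|b|$ and $|c'|\le K|b'|$, the terms involving $\omega$ are $O(TY+T^3)$. Step 1 gives
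$$
Y\le C(\|\tilde\Delta\|+TY+T^3).
$$

Otherwise $\varepsilon<\varepsilon_0$ and $|b|>K_1T$, and the hypothesis of (ii) forces $d\ge4$. In this case,
$$
|y_2|\le C\varepsilon^2|y_1|,\qquad \big\|\pi_1\phi-\partial_t\phi_t|_{t=1}\big\|\le C\varepsilon,\qquad T^2|c|\,\|\omega_\tau-\omega_1\|\le C(TY+T^3).
$$
Step 2 gives
$$
Y\le C\{\|\tilde\Delta\|+(\varepsilon_0+T)Y+T^3\},
$$
with $C$ independent of $\varepsilon_0$.

Choose first $\varepsilon_0$ and then $T_0$ small enough to absorb the multiples of $Y$ in both cases. This yields $Y\le C(\|\tilde\Delta\|+T^3)$, which proves (ii). ∎
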